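# Can a Curriculum Reuse Its Data? Tight Bounds for Training Every Stage on One Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for curriculum learning under the $(r,\alpha)$ condition give every task its own independent sample. In practice, one training set often serves all stages. We determine how large that set must be. Let $n_0$ be the sample cost of a single stage. For convex curricula with $T$ tasks, the dimension-free sample complexity is $\Theta(n_0T)$, even if the learner may evaluate every loss on every example. For curricula whose tasks share a radius $r$ and a weak convexity parameter $l$, it is $\Theta(n_0(\log 2T+Tlr^2/\epsilon))$ at accuracy $\epsilon$. Reuse therefore makes the length of such a curriculum nearly free when the tasks are convex, while any fixed amount of nonconvexity restores linear growth. We also show that, for curricula that close in on a single solution, $T$ can be replaced by a logarithmic factor in the dimension and $T$. The lower bounds hold for all learners and come from a construction in exterior algebra.

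## 1 Introduction

A curriculum approaches a hard learning problem through a sequence of easier ones [Bengio et al., 2009]. Arora et al. [2025] describe good curricula by the $(r,\alpha)$ condition: within distance $r$ of a good predictor for one task, there is a predictor for the next task whose excess risk is smaller by a factor $\alpha$. For convex $\rho$-Lipschitz losses, biased regularized empirical risk minimization (RERM) then completes a stage with about $n_0=(r\rho/\epsilon)^2$ examples, in any dimension.

Their analysis needs the bias of each stage to be independent of that stage's sample. Their MNIST experiments, however, raise the strength of an adversarial attack while the training images stay the same. The bias then depends on the very examples that are supposed to correct it. This suggests a basic question. *If one sample serves all $T$ stages, does it need about $n_0$ examples, about $n_0T$, or something in between?*

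Earlier work on data reuse does not settle this. Full-batch gradient descent can overfit on convex losses [Amir et al., 2021], but other learners succeed on the same problems. Lower bounds in adaptive data analysis [Hardt and Ullman, 2014, Steinke and Ullman, 2015] concern mechanisms that must answer an analyst's queries. For instance, accurately answering $T$ adaptive gradient queries takes $\Omega(\sqrt T/\epsilon^2)$ examples [Livni, 2022]. A curriculum learner has no such obligation. It sees all the losses in advance, may skip tasks, and is judged only on the last one.

The closest upper bounds come from restart methods for sharp objectives, which draw fresh data each time they halve the distance to the solution [Xu et al., 2017, Davis et al., 2019]. Oracle complexity results for such objectives [Nemirovskii and Nesterov, 1985] count gradient evaluations, whereas a stored example can be evaluated indefinitely. In noiseless linear regression, the need for fresh data at every scale has been shown for learners with bounded memory [OpenAI, 2026]. Our lower bounds restrict neither memory nor computation. We make three contributions.

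1. We show that convex curricula have sample complexity $\Theta(n_0T)$ (Theorems 3.2 and 4.3). This also determines the dimension-free sample complexity of sharp stochastic convex optimization (Corollary 4.5).

2. For curricula that close in on a single solution in $\mathbb R^m$, we give a learner that uses $\mathcal O(n_0\log(2mT))$ examples. We prove that the logarithm of the dimension is necessary (Theorem 4.4).

3. For curricula with a common radius, we prove the tight bound $\Theta(n_0(\log 2T+Tlr^2/\epsilon))$ (Theorem 5.1). In a long curriculum, a batch of $n_0$ examples therefore lasts for about $\epsilon/(lr^2)$ stages.

**Paper Organization.** Section 2 sets up the problem, and Section 3 develops the subroutine behind our upper bounds. Section 4 treats convex tasks and the role of dimension. Section 5 treats curricula with a common radius. Proofs omitted from the text are in the appendices.

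## 2 Problem Setup

**Notation.** Norms are Euclidean, and $\mathcal B(x,R)$ is a closed ball. The symbols $c,C,C_1,C_2$ denote universal positive constants, and $\mathcal O,\Omega,\Theta$ hide only such constants. A function $f$ is *$l$-weakly convex* if $f+\frac l2\|\cdot\|^2$ is convex.

**Curriculum with a Shared Sample.** A curriculum consists of known losses $\ell_1,\dots,\ell_T:\mathcal Z\times\mathbb R^m\to\mathbb R$, a known starting point $w_0$, known radii $r_t>0$, and one unknown distribution $\mathcal D$ on $\mathcal Z$. Task $t$ has risk $L_t(w)=\mathbb E_{z\sim\mathcal D}\,\ell_t(z;w)$ and excess risk $\varepsilon_t=L_t-\inf L_t$. For a target accuracy $\epsilon$, let
$$K_0=\{w_0\},\qquad K_t=\{w:\varepsilon_t(w)\le\epsilon\},\qquad K_t'=\{w:\varepsilon_t(w)\le\epsilon/2\}.$$

**The $(r,\alpha)$ Condition at Level $\epsilon$.** We use the local form of the condition described by Arora et al. [2025, Section 2]. For $t\ge2$, every $w\in K_{t-1}$ lies within $r_t$ of some $w'$ with $\varepsilon_t(w')\le\alpha\varepsilon_{t-1}(w)$. In addition, $w_0$ lies within $r_1$ of some $w'$ with $\varepsilon_1(w')\le\alpha\epsilon$. We fix $\alpha=1/2$. Our upper bounds use only the consequence
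$$\operatorname{dist}(w,K_t')\le r_t\qquad\text{for all }w\in K_{t-1},\ 1\le t\le T.\tag{1}$$
Our hard instances satisfy the condition with $\alpha=0$, so the lower bounds hold for every $\alpha$.

The local form is the one in which length matters. If the condition held at every $w$, then for $\rho_t$-Lipschitz losses we would have $\varepsilon_t(w_0)\le r_t\rho_t+\varepsilon_{t-1}(w_0)/2$. The excess risk of the starting point could then never exceed $\epsilon+2\max_t r_t\rho_t$, however long the curriculum.

**Regularity.** Each $\ell_t(z;\cdot)$ is $\rho_t$-Lipschitz and $l_t$-weakly convex, with
$$(r_t\rho_t/\epsilon)^2\le n_0,\qquad l_tr_t^2\le\theta\epsilon .\tag{2}$$
These are the two quantities that govern biased RERM in Arora et al. [2025, Theorems 3.2 and 4.1]. Convex curricula have $\theta=0$. Throughout, $0\le\theta\le1/32$ and $n_0$ exceeds a sufficiently large universal constant.

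**Sample Complexity.** A learner receives $S\sim\mathcal D^n$ and may process it in any way, including with randomness. It *succeeds* on a curriculum if its output lies in $K_T$ with probability at least $2/3$. The sample complexity of a class of curricula is the least $n$ for which some learner succeeds on the whole class. The dimension is unrestricted unless we say otherwise.

## 3 Warm-up: Fresh Batches and One Holdout

A learner that leaves $K_t$ loses the protection of (1), so a sequential learner needs every stage to succeed. Driving each failure probability below $1/T$ would cost a factor $\log T$. We avoid this by checking each stage on a common holdout and retrying when the check fails.

A *local problem of size $\nu\ge1$* consists of a nonempty compact convex set $X\subseteq\mathcal B(x,R)$ in a Euclidean space, a tolerance $\gamma$, and a $\rho$-Lipschitz, $l$-weakly convex loss $f(z;\cdot)$, where
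$$(\rho R/\gamma)^2\le\nu,\qquad lR^2\le\gamma/4 .$$
A *solution* is a point $v\in X$ with $\mathbb Ef(z;v)\le\min_{w\in X}\mathbb Ef(z;w)+\gamma$. The biased RERM objective on a sample $U$ is
$$\widehat F_U(w)=\frac1{|U|}\sum_{z\in U}f(z;w)+\frac{\gamma}{4R^2}\|w-x\|^2 .$$

> **Algorithm 1: Biased RERM with a shared holdout**
>
> **Input:** $M$ local problems, each a function of the earlier answers, and a confidence parameter $\delta$.
>
> Set $Q=\lceil4M+8\ln(2/\delta)\rceil$. Split $S$ into batches $U_1,\dots,U_Q$ of size $\lceil64\nu\rceil$ and a holdout $V$ of size $\lceil512\nu(Q+\ln(4/\delta))\rceil$.
>
> **for** $i=1,\dots,Q$, while a problem remains: compute $v=\operatorname{argmin}_X\widehat F_{U_i}$ for the current problem. If $\widehat F_V(v)-\min_X\widehat F_V\le\gamma/2$, answer $v$ and move to the next problem.

**Lemma 3.1.** *With probability at least $1-\delta$, Algorithm 1 solves all $M$ problems. It uses $\mathcal O(\nu(M+\log(1/\delta)))$ examples.*

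The holdout influences the run only through $Q$ accept or reject decisions. This is the description length argument of Dwork et al. [2015] and Blum and Hardt [2015].

**Theorem 3.2.** *Every curriculum can be learned from $\mathcal O(n_0T)$ examples.*

*Proof.* Set $\widehat w_0=w_0$. At stage $t$, take $f=\ell_t$, $X=\mathcal B(\widehat w_{t-1},r_t)$ and $\gamma=\epsilon/2$. By (2), this is a local problem of size $4n_0$. If $\widehat w_{t-1}\in K_{t-1}$, then by (1) every solution $\widehat w_t$ lies in $K_t$. Apply Lemma 3.1. ∎

## 4 Reusing Data across Convex Tasks

We now show that no way of reusing examples improves on Theorem 3.2 in general.

### 4.1 Examples that Reveal a Target Slowly

We need examples with two competing properties. About $\kappa$ fresh examples should suffice to halve any error, whatever its direction. Yet $k\kappa/2$ examples taken together should leave an error of $e^{-\mathcal O(k)}$. Random linear measurements in $\mathbb R^\kappa$ have the first property, but about $\kappa$ of them determine the target exactly. Passing to an exterior power gives both properties.

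Let $k\ge1$ and $\kappa\ge80$ be integers, and set $N=k\kappa$. The space $\wedge^k\mathbb R^N$ has an orthonormal basis $(e_I)$ indexed by the $k$-element subsets of $\{1,\dots,N\}$. Contraction with $a\in\mathbb R^N$, also known as fermionic annihilation, is the linear map
$$\iota_ae_I=\sum_{j\in I}(-1)^{|\{i\in I:\,i<j\}|}\,a_j\,e_{I\setminus\{j\}}.\tag{3}$$
This is the standard interior product, so (3) holds in every orthonormal basis of $\mathbb R^N$. For a unit vector $u\in\wedge^k\mathbb R^N$, let $\mathcal D_u$ be the law of
$$z=(a,b),\qquad a\text{ uniform on }\{\pm N^{-1/2}\}^N,\qquad b=\iota_au .$$

**Lemma 4.1.** *For all $v\in\wedge^k\mathbb R^N$,*
$$\|\iota_av\|\le\|v\|,\qquad \mathbb E\|\iota_av\|^2=\|v\|^2/\kappa,\qquad \mathbb E\|\iota_av\|\ge\|v\|/\sqrt{3\kappa}.$$

**Lemma 4.2.** *Assign to each unit vector $u$ a set $A_u$ of acceptable outputs. Suppose $A_u\cap A_{u'}=\emptyset$ whenever $\|u-u'\|^2\ge2\cdot3^{-k}$. If $n\le k\kappa/2$, then for every learner there is a $u$ such that its output on $S\sim\mathcal D_u^n$ misses $A_u$ with probability at least $2/5$.*

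*Proof Sketch.* All the observed contractions vanish on $\wedge^k(\operatorname{span}\{a_1,\dots,a_n\}^\perp)$. This subspace contains at least a $3^{-k}$ fraction of the dimensions. Negating the component of $u$ in it leaves the sample unchanged. ∎

### 4.2 A Linear Lower Bound

**Theorem 4.3.** *For every $1\le k\le T$, convex curricula in dimension at most $n_0^k$ require more than $n_0k/100$ examples. In particular, convex curricula have sample complexity $\Theta(n_0T)$.*

*Proof.* Take $\kappa=\lfloor n_0/48\rfloor\ge n_0/50$ and $\mathcal D=\mathcal D_u$. The dimension is $\binom{k\kappa}{k}\le(e\kappa)^k\le n_0^k$. Set
$$w_0=0,\qquad r_t=2^{1-t},\qquad \ell_t(z;w)=\frac{\epsilon\sqrt{n_0}}{r_t}\,\|\iota_aw-b\| .$$
These losses are convex and vanish at $u$. By Lemma 4.1, they satisfy (2) and $\varepsilon_t(w)\ge4\epsilon\|w-u\|/r_t$. Hence $K_t\subseteq\mathcal B(u,r_t/4)$, and the choice $w'=u$ verifies the $(r_t,0)$ condition at every stage.

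Let $A_u$ be the set $K_T$ under $\mathcal D_u$. If $A_u$ meets $A_{u'}$, then $\|u-u'\|^2\le4^{-T}<2\cdot3^{-k}$. Lemma 4.2 therefore gives $n>k\kappa/2$. The last claim follows from the case $k=T$ and Theorem 3.2. ∎

### 4.3 Reuse in Bounded Dimension

The linear lower bound uses a dimension exponential in $T$. For curricula of this kind, that is unavoidable. For $\Gamma\ge1$, call a curriculum *$\Gamma$-focusing* if $r_{t+1}\le r_t/2$ and $\operatorname{diam}K_t\le\Gamma r_t$ for all $t\geq 1$. The curriculum of Theorem 4.3 is $1$-focusing.

**Theorem 4.4.** *The sample complexity $n^\star$ of $\Gamma$-focusing curricula in dimension at most $m$ satisfies*
$$c\,n_0\min\Big\{T,\Big\lfloor\frac{\log m}{\log n_0}\Big\rfloor\Big\}\ \le\ n^\star\ \le\ C\,n_0\min\{T,\ \log(2mT\Gamma)\}.$$

*Proof Sketch.* Run $\mathcal O(\log(2mT\Gamma))$ stages ahead, and round the result to a randomly shifted grid at the current, much coarser, scale. With high probability, the rounded point equals a point determined by the population and the grid alone. The same sample can then be used again as if it were fresh. ∎

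Rounding in order to reuse randomness goes back to Saks and Zhou [1999], and it underlies replicable learning [Impagliazzo et al., 2022]. Here the later tasks supply the required precision at logarithmic cost.

**Corollary 4.5.** *Consider convex $\rho$-Lipschitz losses whose risk satisfies $L(w)-L(w^\star)\ge\lambda\|w-w^\star\|$ for some $w^\star$ with $\|w^\star\|\le1$. Let $\rho/\lambda\ge C$ and $\eta\le1/4$. Finding $w^\star$ to within distance $\eta$ has sample complexity $\Theta((\rho/\lambda)^2\log(1/\eta))$. In dimension $m$, $\mathcal O((\rho/\lambda)^2\log(2m\log(1/\eta)))$ examples suffice.*

For comparison, Davis et al. [2019, Theorem 2.2] use $\mathcal O((\rho/\lambda)^2\log(1/\eta)\log\log(1/\eta))$ examples, under weaker assumptions. The factor $\log(1/\eta)$ paid by restart methods is thus a statistical necessity in high dimension.

## 5 Reusing Data along a Stationary Curriculum

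The radii in Theorem 4.3 shrink geometrically. Many curricula instead advance in equal increments. Call a curriculum *stationary* if $r_t=r$, $\rho_t=\rho$ and $l_t=l$ for all $t$. For these curricula, the value of reuse depends on how far the tasks are from convex.

**Theorem 5.1.** *Stationary curricula have sample complexity*
$$\Theta\big(n_0(\log 2T+\theta T)\big).$$

For convex tasks, a sample of size $\mathcal O(n_0\log 2T)$ carries the learner through the whole curriculum. For any fixed $\theta>0$, reuse saves only a constant factor as $T$ grows.

### 5.1 Crossing Many Tasks with One Batch

**Lemma 5.2.** *Let $q$ be an integer with $512<q\le T-s$ and $\theta q\le2^{-15}$. Given a point $x$ with $\operatorname{dist}(x,K_s)\le qr$, solving one local problem of size $2^{24}n_0$ yields a point $y$ with $\operatorname{dist}(y,K_{s+\lfloor q/2\rfloor})\le qr/2$.*

*Proof Sketch.* We fit about $q/8$ consecutive tasks jointly on the same examples. The search radius is of order $qr$, so one batch controls the average excess risk only up to a small multiple of $q\epsilon$. This turns out to be enough. Condition (1) makes the gaps $\operatorname{dist}(y,K_t')-\operatorname{dist}(y,K_t)$ telescope, so they average $\mathcal O(r)$. Seen from $y$, a typical task therefore has slope $\Omega(\epsilon/r)$, which converts the risk bound into a distance bound. ∎

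The longest permitted move has length of order $(\epsilon/r)/l$. This ratio of slope to weak convexity also gives the radius of convergence for a single sharp objective [Davis et al., 2019]. We do not assume that any task is sharp.

### 5.2 Forcing Precision at Constant Speed

For the lower bound, we must force exponentially precise knowledge of $u$ without shrinking the radii. We do so by repeated tensor squaring. If two unit vectors have inner product $1-\beta$, their $2^j$-th tensor powers have inner product $(1-\beta)^{2^j}$. Constant accuracy on a high tensor power thus means exponential accuracy on the original vector.

In Appendix C.2, we carry out each squaring with $\mathcal O(1/\theta)$ tasks. The main point is that $\mathcal O(\kappa)$ fresh examples still suffice to correct errors at every tensor level (Lemma C.1). All the nonconvexity in this construction lies in known penalties that do not involve the data.

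## 6 Conclusion

We have determined, up to constants, the dimension-free cost of running a convex or a stationary curriculum on one sample. New data is needed when the curriculum demands a finer scale, and when it travels beyond the range over which its losses are nearly convex.

These are worst-case statements. The instances that force linear growth have exponential dimension in Section 4 and doubly exponential dimension in Section 5. Theorem 4.4 locates the dependence on dimension for focusing curricula, up to a factor $\log n_0$ when $T$ and $\Gamma$ are polynomial in $m$. Whether a logarithmic dependence on dimension holds for all convex curricula remains open.

## References

I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). In *COLT*, 2021.

R. Arora, Y. Wang, and K. Zhang. When does curriculum learning help? A theoretical perspective. In *NeurIPS*, 2025.

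Y. Bengio, J. Louradour, R. Collobert, and J. Weston. Curriculum learning. In *ICML*, 2009.

A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. In *ICML*, 2015.

D. Davis, D. Drusvyatskiy, and V. Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547, 2019.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NeurIPS*, 2015.

M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In *FOCS*, 2014.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

R. Livni. Making progress based on false discoveries. arXiv:2204.08809, 2022.

A. Nemirovskii and Y. Nesterov. Optimal methods of smooth convex minimization. *USSR Computational Mathematics and Mathematical Physics*, 25(2), 1985.

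OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58(2), 1999.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In *COLT*, 2015.

Y. Xu, Q. Lin, and T. Yang. Stochastic convex optimization: Faster local growth implies faster global convergence. In *ICML*, 2017.

## A Missing Proofs in Section 3

*Proof of Lemma 3.1.* Fix a local problem. Write $F=\mathbb E\widehat F_U$, $F^\star=\min_XF$ and $v_U=\operatorname{argmin}_X\widehat F_U$. The objective $\widehat F_U$ is $\sigma$-strongly convex with $\sigma=\gamma/(4R^2)$. Replacing one example therefore moves $v_U$ by at most $2\rho/(\sigma|U|)$. For $|U|\ge64\nu$, the stability argument [Shalev-Shwartz and Ben-David, 2014, Chapter 13] gives
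$$\mathbb E\big[F(v_U)-\widehat F_U(v_U)\big]\le\frac{2\rho^2}{\sigma|U|}\le\frac\gamma8 .$$
Since $\mathbb E\widehat F_U(v_U)\le F^\star\le F(v_U)$, it follows that
$$\mathbb EF(v_U)-F^\star\le\gamma/8,\qquad 0\le F^\star-\mathbb E\min_X\widehat F_U\le\gamma/8.\tag{4}$$

For a fixed $v\in X$, let $\Delta=\widehat F_V(v)-\min_X\widehat F_V$. By (4), $\mathbb E\Delta-(F(v)-F^\star)\in[0,\gamma/8]$. Replacing one example of $V$ changes $\Delta$ by at most $4\rho R/|V|$. McDiarmid's inequality gives
$$\mathbb P\big(|\Delta-\mathbb E\Delta|>\gamma/8\big)\le2e^{-|V|/(512\nu)}\le e^{-Q}\delta/2 .$$

Condition on all the batches. The problem and candidate of a trial are then determined by the earlier decisions, so there are fewer than $2^Q$ possible pairs. With probability at least $1-\delta/2$, the bound $|\Delta-\mathbb E\Delta|\le\gamma/8$ holds for all of them. On this event:

- Every accepted $v$ has $F(v)-F^\star\le5\gamma/8$. The regularizer lies in $[0,\gamma/4]$ on $X$, so $v$ is a solution.
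- Every candidate with $F(v)-F^\star\le\gamma/4$ is accepted.

Finally, given $V$ and the earlier batches, each candidate has $F(v)-F^\star\le\gamma/4$ with probability at least $1/2$, by (4) and Markov's inequality. The probability that all $Q$ trials are used with fewer than $M\le Q/4$ such candidates is at most $\mathbb P(\mathrm{Bin}(Q,1/2)\le Q/4)\le e^{-Q/8}\le\delta/2$. ∎

## B Missing Proofs in Section 4

*Proof of Lemma 4.1.* In an orthonormal basis whose first vector is $a$, (3) sends each $e_I$ either to $0$ or to its own basis vector $e_{I\setminus\{1\}}$. This proves the first claim.

Each $I$ has $k$ elements, so $\sum_j\|\iota_{e_j}v\|^2=k\|v\|^2$. Hence $\mathbb E\|\iota_av\|^2=k\|v\|^2/N$, which is the second claim.

For the third, let $Y=\sum_js_jy_j$ with independent uniform signs $s_j$ and arbitrary vectors $y_j$. Then
$$\mathbb E\|Y\|^4=\Big(\sum_j\|y_j\|^2\Big)^2+4\sum_{i<j}\langle y_i,y_j\rangle^2\le3\big(\mathbb E\|Y\|^2\big)^2 .$$
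Hölder's inequality, $\mathbb E\|Y\|^2\le(\mathbb E\|Y\|)^{2/3}(\mathbb E\|Y\|^4)^{1/3}$, now yields the Khintchine inequality
$$\mathbb E\|Y\|\ge\big(\mathbb E\|Y\|^2/3\big)^{1/2}.\tag{5}$$
It applies to every vector that is linear in $a$, and in particular to $\iota_av$. ∎

*Proof of Lemma 4.2.* Draw $u$ uniformly from the unit sphere. Condition on $a_1,\dots,a_n$ and on the learner's randomness. Let $H$ be the orthogonal complement of the $a_i$, with dimension $N'\ge N/2$, and let $P$ be the orthogonal projection onto $\wedge^kH$. By (3) in a basis adapted to $H$, we have $\iota_{a_i}P=0$ for every $i$. The rank of $P$ is $d=\binom{N'}k\ge N'\ge40$, and
$$\beta:=\frac{d}{\binom Nk}=\prod_{i=0}^{k-1}\frac{N'-i}{N-i}\ge\Big(\frac12-\frac1\kappa\Big)^k\ge3^{-k}.$$

The variable $\|Pu\|^2$ has a beta distribution with mean $\beta$ and variance at most $2\beta^2/d$. By Chebyshev's inequality, the event $\mathcal E=\{\|Pu\|^2\ge\beta/2\}$ has probability at least $1-8/d\ge4/5$.

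The reflection $u\mapsto u'=u-2Pu$ preserves the uniform measure, the event $\mathcal E$, and the observed sample. On $\mathcal E$ we have $\|u-u'\|^2\ge2\cdot3^{-k}$, so the common output misses $A_u$ or $A_{u'}$. The failure probability, averaged over $u$, is therefore at least $\frac12\cdot\frac45$. ∎

*Proof of Theorem 4.4.* The lower bound follows from the construction in Theorem 4.3. For the upper bound, let $\Lambda=\lceil\log_2(24Tm^{3/2}\Gamma)\rceil$. If $\Lambda\ge T$, use Theorem 3.2. Otherwise set $x_1=w_0$, and perform the following *pass* for $s=1,\dots,T-\Lambda$, always on the same sample $S$.

1. Starting from $x_s$, run the procedure of Theorem 3.2 on tasks $s,\dots,s+\Lambda$, with the first radius doubled to $2r_s$ and with $\delta=1/(6T)$. Call the result $y_s$.
2. Draw an independent, uniformly shifted cubic grid of side $r_{s+1}/\sqrt m$. Let $x_{s+1}$ be the center of the cell containing $y_s$.

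Output $y_{T-\Lambda}$. Since $\theta\le1/32$, each pass consists of $\Lambda+1$ local problems of size $16n_0$. Hence $|S|=\mathcal O(n_0\Lambda)$ suffices.

By (1), we can fix a deterministic path $p_0=w_0$, $p_t\in K_t'$, with $\|p_t-p_{t-1}\|\le r_t$. Let $x_1^\circ=w_0$, and let $x_{s+1}^\circ$ be the center of the cell of the $s$-th grid that contains $p_{s+\Lambda}$. These points are independent of $S$. They satisfy $\|x_1^\circ-p_1\|\le r_1$ and
$$\|x_{s+1}^\circ-p_{s+1}\|\le\frac{r_{s+1}}2+\sum_{t>s+1}r_t\le2r_{s+1}.$$

Call pass $s$ *ideal* when it is started from $x_s^\circ$. By Lemma 3.1 and a union bound, with probability at least $5/6$ every ideal pass $s$ ends in $K_{s+\Lambda}$. It then ends within distance $\Gamma r_{s+\Lambda}\le\Gamma2^{1-\Lambda}r_{s+1}$ of $p_{s+\Lambda}$.

By a union bound over coordinates, the ball of this radius around $p_{s+\Lambda}$ meets a cell boundary with probability at most $4m^{3/2}\Gamma2^{-\Lambda}\le1/(6T)$. So with probability at least $2/3$, all ideal passes succeed and none of these balls meets a boundary. On that event, induction gives $x_s=x_s^\circ$ for every $s$, and the output lies in $K_T$. ∎

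*Proof of Corollary 4.5.* Given the loss $\ell$, set $w_0=0$, $\ell_t=2^t\epsilon\ell/\lambda$, $r_t=2^{1-t}$ and $T=\lceil\log_2(1/\eta)\rceil$. Then $K_t\subseteq\mathcal B(w^\star,2^{-t})$. This is a $1$-focusing curriculum with $n_0=4\rho^2/\lambda^2$, so Theorems 3.2 and 4.4 give the upper bounds.

For the lower bound, use $\mathcal D_u$ and the loss $\rho\|\iota_aw-b\|$, with $\kappa=\lfloor\rho^2/(3\lambda^2)\rfloor$ and $k=\lfloor\log_2(1/(2\eta))\rfloor$. Lemma 4.1 gives the growth condition. Since $4\eta^2\le4^{-k}$, Lemma 4.2 applies with $A_u=\mathcal B(u,\eta)$. ∎

## C Missing Proofs in Section 5

### C.1 The Upper Bound

*Proof of Lemma 5.2.* Let $s'=s+\lfloor q/2\rfloor$, $p=\lfloor q/8\rfloor\ge q/16$ and $I=\{s'-p+1,\dots,s'\}$. Give tuples $(w_t)_{t\in I}$ the norm $(p^{-1}\sum_t\|w_t\|^2)^{1/2}$, and define
$$X=\big\{(w_t):\ \|w_t-x\|\le2qr\text{ and }\|w_t-w_{s'}\|\le pr\text{ for all }t\in I\big\},$$
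$$f=\frac1p\sum_{t\in I}\ell_t(z;w_t),\qquad R=2qr,\qquad\gamma=\frac{q\epsilon}{2048}.$$
The set $X$ lies within distance $R$ of $(x,\dots,x)$. In this norm, $f$ is $\rho$-Lipschitz and $l$-weakly convex. Also $(\rho R/\gamma)^2\le2^{24}n_0$ and $lR^2\le4q^2\theta\epsilon\le\gamma/4$. So this is a local problem of the stated size.

By (1), a point of $K_s$ nearest to $x$ extends to a path through $K'_{s+1},\dots,K'_{s'}$ with steps of length at most $r$. This path stays within $3qr/2$ of $x$, and its restriction to $I$ lies in $X$. Since $q>512$, every solution $(w_t)$ satisfies
$$\frac1p\sum_{t\in I}\varepsilon_t(w_t)\le\frac\epsilon2+\gamma<3\gamma.\tag{6}$$

Set $y=w_{s'}$, $D_t=\operatorname{dist}(y,K_t)$ and $D_t'=\operatorname{dist}(y,K_t')$. For $s<t\le s'$, condition (1) and the path above give
$$D_t\le D_t'\le D_{t-1}+r,\qquad D_t'\le7qr/2.\tag{7}$$

Suppose for contradiction that $D_{s'}>qr/2$. By (7), $D_t>3qr/8$ for all $t\in I$. Consequently $w_t\notin K_t$ and $D_t'-pr>qr/4$. Moreover $D_t'>D_t$, because $K_t'$ lies in the interior of $K_t$. Put $\lambda_t=4(D_t'-D_t)/(qr)>0$. Telescoping (7) gives
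$$\sum_{t\in I}\lambda_t\le\frac4{qr}\big(D_{s'-p}+pr\big)\le16.\tag{8}$$

We claim that $\varepsilon_t(w_t)\ge\epsilon/(2\lambda_t)-\gamma$ for each $t\in I$. If $\lambda_t\ge1$, this follows from $w_t\notin K_t$. Otherwise, let $v_t$ be a point of $K_t'$ nearest to $y$, and set $v=(1-\lambda_t)v_t+\lambda_tw_t$. Then
$$\|v-y\|\le D_t'-\lambda_t(D_t'-pr)<D_t,$$
so $v\notin K_t$. Since $\|v_t-w_t\|\le4qr=2R$, weak convexity gives
$$\epsilon<\varepsilon_t(v)\le\frac\epsilon2+\lambda_t\varepsilon_t(w_t)+2\lambda_tlR^2 .$$
The claim follows because $2lR^2\le\gamma$.

By the claim, (8) and Jensen's inequality, the average in (6) is at least $\epsilon p/32-\gamma\ge3\gamma$. This contradicts (6). ∎

*Proof of the upper bound in Theorem 5.1.* If $\theta>2^{-25}$, use Theorem 3.2. Otherwise let $W=\lfloor2^{-15}/\theta\rfloor\ge1024$, with $W=\infty$ when $\theta=0$.

Start with $s=0$ and $x=w_0$. We maintain the invariant $\operatorname{dist}(x,K_s)\le qr$, where $q=\min\{W,T-s\}$. While $q>512$, apply Lemma 5.2 and replace $(s,x)$ by $(s+\lfloor q/2\rfloor,y)$. The new value of $q$ is at least half the old one, so the invariant is preserved. There are $\mathcal O(\theta T)$ steps with $q=W$. Every other step halves $T-s$, up to rounding, so there are $\mathcal O(\log 2T)$ of those.

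At the end $1\le T-s\le512$, and (1) gives $\operatorname{dist}(x,K_T')\le1024r$. Take $f=\ell_T$, $X=\mathcal B(x,1024r)$ and $\gamma=\epsilon/2$. This is a local problem of size $2^{22}n_0$, and its solutions lie in $K_T$. Apply Lemma 3.1 to the whole sequence of $\mathcal O(\log 2T+\theta T)$ problems. ∎

### C.2 The Lower Bound

Let $E_0=\mathbb R\oplus\wedge^k\mathbb R^N$ and $\psi=(1,u)/\sqrt2$. An example $z=(a,b)$ from $\mathcal D_u$ determines the subspace
$$W_z=\{(\xi,x)\in E_0:\ \iota_ax=\xi b\},$$
which contains $\psi$. For $j\ge0$, define
$$E_j=E_0^{\otimes2^j},\qquad\psi_j=\psi^{\otimes2^j},\qquad d_j(z;v)=\sqrt{6\kappa}\,\operatorname{dist}\big(v,W_z^{\otimes2^j}\big)\quad\text{for }v\in E_j.$$
The function $d_j(z;\cdot)$ is convex and $\sqrt{6\kappa}$-Lipschitz, and it vanishes on the line $\mathbb R\psi_j$.

**Lemma C.1.** *For all $j\ge0$ and $v\in E_j$, we have $\mathbb E\,d_j(z;v)\ge\operatorname{dist}(v,\mathbb R\psi_j)$.*

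*Proof.* Let $A(\xi,x)=x-\xi u$. Its kernel is $\mathbb R\psi$, and $AA^\top=I+uu^\top$. Hence $\|A\|=\sqrt2$ and $A^\top A\succeq I-\psi\psi^\top$. The map $G_a=\iota_aA$ is linear in $a$, has kernel $W_z$, and has norm at most $\sqrt2$. By Lemma 4.1,
$$\mathbb E\,G_a^\top G_a=A^\top A/\kappa\succeq(I-\psi\psi^\top)/\kappa.\tag{9}$$

Let $p=2^j$. The orthogonal complement of $\psi_j$ is the orthogonal sum of the spaces
$$H_i=\psi^{\otimes(i-1)}\otimes\psi^\perp\otimes E_0^{\otimes(p-i)},\qquad1\le i\le p.$$
Let $v_i$ be the component of $v$ in $H_i$, and let $\Pi$ be the orthogonal projection onto $W_z$. Since $\Pi$ fixes $\psi$ and preserves $\psi^\perp$, the projection $\Pi^{\otimes p}$ fixes $\psi_j$ and preserves each $H_i$.

Write a superscript $(i)$ for an operator acting on the $i$-th factor only. Since $\Pi^{\otimes p}\preceq\Pi^{(i)}$ and $G_a=G_a(I-\Pi)$,
$$\operatorname{dist}(v,W_z^{\otimes p})^2=\sum_i\|(I-\Pi^{\otimes p})v_i\|^2\ge\sum_i\|(I-\Pi^{(i)})v_i\|^2\ge\frac12\sum_i\|G_a^{(i)}v_i\|^2 .$$
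The vector $Y=(G_a^{(i)}v_i)_{i\le p}$ is linear in $a$. By (9),
$$\mathbb E\|Y\|^2\ge\frac1\kappa\sum_i\|v_i\|^2=\frac1\kappa\operatorname{dist}(v,\mathbb R\psi_j)^2.$$
Inequality (5) completes the proof. ∎

*Proof of the lower bound in Theorem 5.1.* By rescaling the losses, assume $\epsilon=1$. We prove the bounds $\Omega(n_0\log 2T)$ and $\Omega(n_0\theta T)$ separately. Both constructions use $\mathcal D_u$ and $w_0=0$, and in both $A_u$ denotes the set $K_T$ under $\mathcal D_u$.

**The logarithmic term.** Take $\kappa=\lfloor n_0/192\rfloor$, $k=1+\lfloor\log_3T\rfloor$, $r=2$ and
$$\ell_t(z;w)=4\sqrt{3\kappa}\,\|\iota_aw-tb\|.$$
These convex losses satisfy (2). By Lemma 4.1, $K_t\subseteq\mathcal B(tu,1/4)$, so the choice $w'=tu$ verifies the $(r,0)$ condition at stage $t$. If $A_u$ meets $A_{u'}$, then $\|u-u'\|^2\le1/(4T^2)<2\cdot3^{-k}$. Lemma 4.2 gives $n=\Omega(n_0\log 2T)$.

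**The linear term: construction.** Assume $\theta>0$. We choose $k$ and $\kappa$ below. Let $J=2k+1$ and write
$$w=(v_0,\dots,v_J)\in E_0\oplus\dots\oplus E_J,\qquad v_{>j}=(v_{j+1},\dots,v_J).$$
Let $\xi(v_0)$ be the first coordinate of $v_0$, and set $g(v)=2(v\otimes v)/(1+\|v\|^2)$. For $\tau\in[0,1]$ and $1\le j\le J$, define
$$h_{0,\tau}(z;w)=d_0(z;v_0)+\big|\sqrt2\,\xi(v_0)-\tau\big|+\|v_{>0}\|,$$
$$h_{j,\tau}(z;w)=d_{j-1}(z;v_{j-1})+\Big|\sqrt{1+\|v_{j-1}\|^2}-\sqrt2\Big|+\|v_j-\tau g(v_{j-1})\|+\|v_{>j}\|.$$
These nonnegative functions vanish, respectively, on
$$Z_{0,\tau}=\{v_0=\tau\psi,\ v_{>0}=0\},\qquad Z_{j,\tau}=\{v_{j-1}=\pm\psi_{j-1},\ v_j=\tau\psi_j,\ v_{>j}=0\}.$$

By the product rule, the first and second derivatives of $g$ and of $\sqrt{1+\|\cdot\|^2}$ have operator norms bounded by universal constants. The norm of a map with a $\beta$-Lipschitz derivative is $\beta$-weakly convex, being a supremum of $\beta$-smooth functions. Hence each $h_{j,\tau}(z;\cdot)$ is $(\sqrt{6\kappa}+C_2)$-Lipschitz and $C_2$-weakly convex, for some $C_2\ge1$.

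**The linear term: growth.** We claim that, for some $C_1\ge1$,
$$\operatorname{dist}(w,Z_{j,\tau})\le C_1\,\mathbb E\,h_{j,\tau}(z;w).\tag{10}$$
Let $\sigma$ denote the expectation on the right. In all cases $\|v_{>j}\|\le\sigma$.

For $j=0$, Lemma C.1 gives $v_0=\zeta\psi+e$ with $\zeta\in\mathbb R$ and $\|e\|\le\sigma$. The second term of $h_{0,\tau}$ gives $|\zeta-\tau|\le(1+\sqrt2)\sigma$. Thus $\|v_0-\tau\psi\|\le4\sigma$.

For $j\ge1$, Lemma C.1 gives $v_{j-1}=\zeta\psi_{j-1}+e$ with $\|e\|\le\sigma$. For $x\ge0$ we have $|\sqrt{1+x^2}-\sqrt2|\ge|x-1|/3$, so $\big|\|v_{j-1}\|-1\big|\le3\sigma$. Hence $\big||\zeta|-1\big|\le4\sigma$, and $v_{j-1}$ lies within $5\sigma$ of one of $\pm\psi_{j-1}$. Since $g$ is Lipschitz and $g(\pm\psi_{j-1})=\psi_j$, the third term gives $\|v_j-\tau\psi_j\|\le C\sigma$. This proves (10).

**The linear term: the curriculum.** Set $B=\lceil4C_1C_2/\theta\rceil\ge128$. If $T<4B$, then $\theta T=\mathcal O(1)$ and the logarithmic bound suffices. Otherwise take $k=\lfloor T/(2B)\rfloor-1\ge T/(6B)$, so that $(J+1)B\le T$. Define
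$$\ell_{jB+i}=C_1B\,h_{j,i/B}\qquad\text{for }0\le j\le J,\ 1\le i\le B,$$
and repeat the last task until there are $T$ tasks.

By (10), every point of $K_{jB+i}$ is within $1/B$ of $Z_{j,i/B}$. Every point of $Z_{j,(i-1)/B}$ is within $1/B$ of $Z_{j,i/B}$. Also $Z_{0,0}=\{w_0\}$ and $Z_{j,1}\subseteq Z_{j+1,0}$. Therefore the $(r,0)$ condition holds at every stage with $r=2/B$. The common Lipschitz and weak convexity parameters satisfy
$$r\rho=2C_1\big(\sqrt{6\kappa}+C_2\big),\qquad lr^2=4C_1C_2/B\le\theta .$$
So (2) holds with $\kappa=\lfloor cn_0\rfloor$ for a small enough universal $c$.

**The linear term: hardness.** Every point of $A_u$ has $\|v_J-\psi_J\|\le1/B$. Suppose $\|u-u'\|^2\ge2\cdot3^{-k}$, and define $\psi'$ and $\psi'_J$ from $u'$. Then
$$0\le\langle\psi,\psi'\rangle=1-\tfrac14\|u-u'\|^2\le1-\tfrac12\,3^{-k},$$
and so
$$\langle\psi_J,\psi_J'\rangle=\langle\psi,\psi'\rangle^{2^{2k+1}}\le e^{-(4/3)^k}\le1/e .$$
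Thus $\|\psi_J-\psi_J'\|>1>2/B$, and $A_u\cap A_{u'}=\emptyset$. Lemma 4.2 gives $n>k\kappa/2=\Omega(n_0\theta T)$. ∎
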